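\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rel}{\mathcal{R}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\IR}{IR}
\DeclareMathOperator{\CSP}{CSP}

\begin{document}

\title[A dichotomy for integer recognition]{A dichotomy for integer recognition over relaxations of the Boolean quadric polytope and its extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Integer recognition asks whether a linear function attains its maximum over a polytope at an integral vertex. It is polynomially solvable over the Boolean quadric relaxation $BQP_{LP}$ and NP-complete over the extension $SATP_{LP}$, where Nikolaev obtained a polynomial subproblem by imposing a linear equation on each block of the objective vector.
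We classify all restrictions on the set of permitted blocks. For every finite set of labels, every family of blocks of bounded arity, and every fixed level of the Sherali--Adams hierarchy, integer recognition is either polynomially solvable or NP-complete. The family may be infinite, may forbid combinations of labels, and need not contain unary blocks. The criterion is algebraic, and for a finite family it can be tested by linear programming.
We also determine when the problem can be solved by comparing the maximum with the maximum at a higher level. For $SATP_{LP}$ one such comparison handles the whole polynomial side of the dichotomy, including explicit full-dimensional classes of objective vectors. This is no longer true if the blocks have one more row.
\end{abstract}

\maketitle

\section{Boolean quadric polytope and integer recognition}

The Boolean quadric polytope $BQP(n)$ \cite{Padberg} is the convex hull of the points with coordinates $x_i\in\{0,1\}$ and $x_{i,j}=x_ix_j$, where $1\le i<j\le n$. Its standard relaxation $BQP_{LP}(n)$ is given by
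$$\max\{0,\,x_i+x_j-1\}\le x_{i,j}\le\min\{x_i,\,x_j\}.$$
For $\ell\ge3$, let $M_{n,\ell}$ consist of the points whose restriction to any set of at most $\ell$ indices lies in the corresponding Boolean quadric polytope. In particular, $M_{n,3}$ is the metric polytope $MET(n)$.

In the problem of \emph{integer recognition} we are given a linear function and must decide whether the face on which it is maximal contains an integral vertex. Although optimization over $BQP(n)$ is NP-hard, Bondarenko and Uryvaev solved integer recognition over $BQP_{LP}(n)$ with two linear programs.

\begin{Theorem}[see \cite{BU}]\label{thm_BU}
A linear function attains its maximum over $BQP_{LP}(n)$ at an integral vertex if and only if its maxima over $BQP_{LP}(n)$ and $MET(n)$ are equal.
\end{Theorem}

Whether the polytopes $M_{n,\ell}$ can play the same role for $MET(n)$ was studied in \cite{BN,BNSS}.

The polytope $SATP_{LP}(m,n)$ \cite{BU,Nikolaev} consists of the $m\times n$ arrays of nonnegative $3\times2$ blocks $(x^{a,s}_{i,j})$, with $a\in\{1,2,3\}$ and $s\in\{1,2\}$, such that
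$$\sum_{a,s}x^{a,s}_{i,j}=1,\qquad \sum_a x^{a,s}_{i,j}=\sum_a x^{a,s}_{i,j'},\qquad \sum_s x^{a,s}_{i,j}=\sum_s x^{a,s}_{i',j}$$
for all values of the free indices. An objective vector is an array of $3\times2$ blocks too. Integer recognition over this polytope is NP-complete \cite{BU}. The main algorithmic result of Nikolaev gives a polynomial subproblem.

\begin{Theorem}[see \cite{Nikolaev}]\label{thm_Nik}
Integer recognition over $SATP_{LP}(m,n)$ is polynomially solvable for the objective vectors $c$ in which every column $j$ has two labels $a\ne b$ with
\begin{equation}\label{eq_Nik}
c^{a,1}_{i,j}+c^{b,2}_{i,j}=c^{a,2}_{i,j}+c^{b,1}_{i,j}\quad\text{for all } i.
\end{equation}
\end{Theorem}

After the labels in each column are renamed, condition \eqref{eq_Nik} says that all blocks of $c$ lie in one fixed hyperplane of $\R^6$. We replace this hyperplane by an arbitrary family of blocks and determine the complexity in every case. The resulting dichotomy (Theorem \ref{thm_main}) holds for blocks of any fixed size and arity, and at every level of the Sherali--Adams hierarchy \cite{SA}. Thus it covers $BQP_{LP}(n)$, $MET(n)$, $M_{n,\ell}$ and $SATP_{LP}(m,n)$ together. Its criterion is decidable for finite families (Theorem \ref{thm_test}). Theorem \ref{thm_cut} describes when the method of Theorem \ref{thm_BU} works. In Section \ref{sec_satp} we specialize the classification to $SATP_{LP}(m,n)$ and relax the equations \eqref{eq_Nik} to inequalities.

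A family of blocks is also known as a valued constraint language. The complexity of optimization is classified for all finite languages \cite{Bulatov,KKR,Zhuk}. Kolmogorov, Thapper and \v{Z}ivn\'y \cite{KTZ} described the languages for which the basic relaxation is exact on \emph{all} instances, and Thapper and \v{Z}ivn\'y \cite{TZ} did so for the Sherali--Adams hierarchy. These results do not determine how hard it is to recognize exactness on a \emph{given} instance. In Theorem \ref{thm_BU}, for example, optimization is hard and the relaxation is not always exact, yet recognition is easy. We know of no earlier classification of the recognition problem over all languages.

Our proof relies on the dichotomy theorem of Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}. It starts from the observation, going back to Schlesinger (see \cite{Werner}), that the integral vertices of an optimal face are the solutions of a constraint satisfaction problem. The main new step is Lemma \ref{lem_key}: an operation that preserves the optimal solutions of all exact instances also preserves the constraints arising from the inexact ones.

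\section{Local relaxation polytopes}

Fix a finite set $D$ of labels. A \emph{block} of arity $r\ge1$ is a function $c:D^r\to\Q\cup\{-\infty\}$. A \emph{family} $\Gamma$ is a finite or infinite set of blocks of bounded arity. An \emph{instance} $I$ over $\Gamma$ consists of a finite set $V$ of variables and a finite list of \emph{terms}. A term $e$ has a block $c_e\in\Gamma$, a tuple $v_e$ of variables of the matching length, and a positive rational weight $w_e$. Variables in a tuple and terms in the list may repeat. The value of a \emph{labeling} $z:V\to D$ is
$$f_I(z)=\sum_e w_e\,c_e(z(v_e)),$$
where maps are applied to tuples entrywise.

A \emph{level} is a pair of integers $1\le k\le\ell$. The \emph{cells} of $I$ are its terms and the nonempty subsets of $V$ of size at most $\ell$. Let $S_\alpha$ denote the set of variables of a cell $\alpha$. A point $x$ of the polytope $P_{k,\ell}(I)$ assigns to each cell $\alpha$ a probability distribution $x_\alpha$ on $D^{S_\alpha}$, so that
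\begin{gather}
\text{the marginal of $x_\alpha$ on $T$ equals $x_T$ whenever $T\subseteq S_\alpha$ and $1\le|T|\le k$,}\label{eq_marg}\\
x_e(\sigma)=0\quad\text{whenever $e$ is a term and } c_e(\sigma(v_e))=-\infty.\label{eq_feas}
\end{gather}
The objective function $f_I(x)$ is the sum over all terms of $w_e$ times the expectation of $c_e(\sigma(v_e))$ for $\sigma$ drawn from $x_e$. We denote its maximum by $\lambda_{k,\ell}(I)$, which is $-\infty$ if the polytope is empty. Up to redundant coordinates and the sign of the objective, this is the relaxation $\mathrm{SA}(k,\ell)$ of \cite{TZ}.

The integral points of $P_{k,\ell}(I)$ are vertices, and we identify them with the labelings of finite value. Let $\Opt(I)$ be the set of integral points that attain the maximum. The instance is \emph{tight} if $\Opt(I)\ne\emptyset$. The problem $\IR_{k,\ell}(\Gamma)$ is to decide whether a given instance over $\Gamma$ is tight. The blocks are given by their tables, and their membership in $\Gamma$ is not part of the question. We omit the subscripts when the level is fixed.

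For $D=\{0,1\}$ and one finite binary block on each pair of variables, level $(1,1)$ gives $BQP_{LP}(n)$, and for $\ell\ge3$ the polytope of level $(2,\ell)$ projects onto $M_{n,\ell}$. The polytope $SATP_{LP}(m,n)$ also arises at level $(1,1)$.

We will use two simple facts. First, weights can be removed. If $N$ is their common denominator, replace each term $e$ by $Nw_e$ copies of weight $1$. By copying or averaging the distributions, we see that $\lambda$ is multiplied by $N$ and $\Opt$ is unchanged. Second, call $(k',\ell')$ a \emph{higher} level if $k'\ge k$ and $\ell'\ge\ell$. Discarding coordinates maps $P_{k',\ell'}(I)$ into $P_{k,\ell}(I)$. Hence $\lambda_{k',\ell'}(I)\le\lambda_{k,\ell}(I)$, and a tight instance remains tight at a higher level, with the same set $\Opt(I)$.

A relation on $D$ is regarded as a block equal to $0$ on its tuples and to $-\infty$ elsewhere. For a finite set $\Delta$ of relations, $\CSP(\Delta)$ asks whether an instance over $\Delta$ is satisfiable, that is, has a labeling of value $0$. An operation $g:D^q\to D$ \emph{preserves} a relation if applying $g$ coordinatewise to any $q$ of its tuples gives a tuple of the relation. A \emph{Siggers operation} is a $4$-ary operation with the identity
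$$g(a,r,e,a)=g(r,a,r,e).$$
A \emph{weak near-unanimity} (WNU) operation has arity at least $3$ and satisfies
$$g(b,a,\dots,a)=g(a,b,a,\dots,a)=\dots=g(a,\dots,a,b).$$
Neither is required to be idempotent.

\begin{Theorem}[see \cite{Bulatov,Zhuk}, and \cite{BKW,KMM} for this form]\label{thm_BZ}
Let $\Delta$ be a finite set of relations on $D$. If a Siggers operation preserves $\Delta$, then $\CSP(\Delta)$ can be decided, and a solution found, in polynomial time. Otherwise no WNU operation preserves $\Delta$, and $\CSP(\Delta)$ is NP-complete.
\end{Theorem}

The next statement is \cite[Theorem 3.3]{TZ} in the case of relations.

\begin{Theorem}[see \cite{TZ}]\label{thm_TZ}
Let $\Delta$ be a finite set of relations on $D$. If $\Delta$ is preserved by WNU operations of all arities $q\ge3$, then every instance $\Phi$ over $\Delta$ with $P_{2,3}(\Phi)\ne\emptyset$ is satisfiable. Otherwise, for every $K$ there is an unsatisfiable instance $\Phi$ over $\Delta$ with $P_{K,K}(\Phi)\ne\emptyset$.
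\end{Theorem}

The standard example of the second case is the pair of relations
\begin{equation}\label{eq_lin}
L_\delta=\{y\in\F_2^3:\ y_1+y_2+y_3=\delta\},\qquad\delta=0,1.
\end{equation}
An operation $g$ preserving both is linear and has $g(1,\dots,1)=1$. A linear WNU operation of arity $4$ has four equal coefficients, so it does not preserve both.

\section{Optimal faces}

Fix a family $\Gamma$ and a level $(k,\ell)$. If $P(I)\ne\emptyset$, the \emph{support} of a cell $\alpha$ is
$$R_\alpha=\{\sigma\in D^{S_\alpha}:\ x_\alpha(\sigma)>0\text{ for some optimal point }x\in P(I)\}.$$
Let $\Phi_I$ be the constraint satisfaction instance with the constraints $z|_{S_\alpha}\in R_\alpha$ for all cells $\alpha$. The following lemma is a form of complementary slackness (cf.\ \cite{Werner}).

\begin{Lemma}\label{lem_face}
Let $P(I)\ne\emptyset$. The supports can be computed in polynomial time, and there is a rational optimal point $x$ such that each $x_\alpha$ is positive exactly on $R_\alpha$. The set of solutions of $\Phi_I$ is $\Opt(I)$.
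\end{Lemma}

\begin{proof}
Maximize each coordinate over the optimal face, and let $x$ be the average of the resulting vertices. This proves the first statement. Every labeling in $\Opt(I)$ satisfies $\Phi_I$ by definition. Conversely, a solution $z$ of $\Phi_I$ is an integral point that vanishes wherever $x$ does. The only inequalities defining $P(I)$ are nonnegativity constraints, so $x+\varepsilon(x-z)\in P(I)$ for small $\varepsilon>0$. Optimality of $x$ now gives $f_I(z)\ge f_I(x)$.
\end{proof}

Next we need a way to transfer an instance to another set of variables. A \emph{local map} $\xi$ from $I$ to a finite set $W$ assigns to each cell $\alpha$ a rational probability distribution $\xi_\alpha$ on $W^{S_\alpha}$, subject to \eqref{eq_marg}. An ordinary map $V\to W$ is a special case. The \emph{image} $\xi(I)$ is an instance with variable set $W$. For each term $e$ of $I$ and each $h\in W^{S_e}$ with $\xi_e(h)>0$, it has a term $(e,h)$ with block $c_e$, tuple $h(v_e)$ and weight $w_e\xi_e(h)$.

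\begin{Lemma}\label{lem_comp}
For every $y\in P(\xi(I))$ there is a point $y\circ\xi\in P(I)$ with $f_I(y\circ\xi)=f_{\xi(I)}(y)$. In particular,
$$\lambda(\xi(I))\le\lambda(I).$$
If $y$ is a labeling, then $(y\circ\xi)_\alpha$ is the distribution of $y\circ h$ for $h$ drawn from $\xi_\alpha$.
\end{Lemma}

\begin{proof}
We define $(y\circ\xi)_\alpha$ by an experiment. Draw $h$ from $\xi_\alpha$. Then draw $\tau\in D^{h(S_\alpha)}$ from $y_{(e,h)}$ if $\alpha$ is a term $e$, and from $y_{h(S)}$ if $\alpha$ is a set $S$. The latter distribution exists because $|h(S)|\le\ell$. The outcome is $\tau\circ h$.

Let $T\subseteq S_\alpha$ and $1\le|T|\le k$. The restriction $h|_T$ has distribution $\xi_T$. Since $|h(T)|\le k$, the conditional distribution of $\tau|_{h(T)}$ given $h$ is $y_{h(T)}$, which depends only on $h|_T$. So $(\tau\circ h)|_T$ has distribution $(y\circ\xi)_T$, and \eqref{eq_marg} holds. Condition \eqref{eq_feas} for $e$ follows from the same condition for the terms $(e,h)$. Finally, conditioning on $h$ shows that the contribution of $e$ to $f_I(y\circ\xi)$ equals the total contribution of the terms $(e,h)$ to $f_{\xi(I)}(y)$.
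\end{proof}

We view $\Opt(J)$ and $R_\alpha$ as relations by ordering their variables. Define
$$\C_{k,\ell}(\Gamma)=\{g:\ g\text{ preserves }\Opt(J)\text{ for every instance $J$ over $\Gamma$ that is tight at level }(k,\ell)\}.$$
Let $\Rel_{k,\ell}(\Gamma)$ be the set of supports of all cells of all instances over $\Gamma$ with nonempty polytope, whether tight or not. These relations have bounded arity, so $\Rel(\Gamma)$ is finite even when $\Gamma$ is infinite.

In the next proof we build an instance on $D^q$ from independent samples of a fractional solution. This construction is borrowed from the dictatorship tests of Raghavendra \cite{Raghavendra}. Related constructions for level $(1,1)$ appear in \cite{BBD,KTZ}.

\begin{Lemma}\label{lem_key}
An operation belongs to $\C(\Gamma)$ if and only if it preserves $\Rel(\Gamma)$.
\end{Lemma}

\begin{proof}
If $g$ preserves $\Rel(\Gamma)$, then it preserves the solution set of every $\Phi_J$. By Lemma \ref{lem_face}, $g\in\C(\Gamma)$.

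Conversely, let $g\in\C(\Gamma)$ have arity $q$. Take any instance $I$ with $P(I)\neq\emptyset$, and let $x$ be the point from Lemma \ref{lem_face}. For each cell $\alpha$, draw $\sigma_1,\dots,\sigma_q$ independently from $x_\alpha$, and let $\xi_\alpha$ be the distribution of the map
$$(\sigma_1,\dots,\sigma_q):S_\alpha\to D^q.$$
A marginal of a product distribution is the product of the marginals, so $\xi$ is a local map from $I$ to $D^q$. Put $J=\xi(I)$. This is an instance over $\Gamma$, and its labelings are the $q$-ary operations on $D$.

Let $\pi_1,\dots,\pi_q:D^q\to D$ be the projections. By \eqref{eq_feas} for $x$, each $\pi_t$ has finite value in $J$. Moreover $\pi_t\circ\xi=x$, so Lemma \ref{lem_comp} gives
$$\lambda(I)=f_I(x)=f_J(\pi_t)\le\lambda(J)\le\lambda(I).$$
Hence $J$ is tight, even if $I$ is not, and all projections lie in $\Opt(J)$. Since $g\in\C(\Gamma)$, the labeling $g(\pi_1,\dots,\pi_q)=g$ also lies in $\Opt(J)$. By Lemma \ref{lem_comp} again, $g\circ\xi$ is an optimal point of $P(I)$. Its distribution on a cell $\alpha$ is positive on $g(\sigma_1,\dots,\sigma_q)$ for all $\sigma_1,\dots,\sigma_q\in R_\alpha$. Therefore $g$ preserves $R_\alpha$.
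\end{proof}

To prove hardness we glue tight instances together. Let $\Delta$ be a finite set of relations $\Opt(J)$, where each $J$ is a tight instance over $\Gamma$ with unit weights. Let $\Phi$ be an instance of $\CSP(\Delta)$ with variable set $W$. Its $t$-th constraint has the form $z\circ h_t\in\Opt(J_t)$, where $h_t$ maps the variables of $J_t$ to $W$. Let $I(\Phi)$ be the instance on $W$ formed by the terms of all the images $h_t(J_t)$, and put $\beta(\Phi)=\sum_t\lambda(J_t)$.

\begin{Lemma}\label{lem_glue}
\begin{enumerate}
\item We have $\lambda(I(\Phi))\le\beta(\Phi)$, and a labeling has value $\beta(\Phi)$ if and only if it satisfies $\Phi$.
\item If $K\ge\ell$ and $P_{K,K}(\Phi)\ne\emptyset$, then $\lambda_{K,K}(I(\Phi))=\lambda(I(\Phi))=\beta(\Phi)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A point of $P(I(\Phi))$ restricts to a point of each $P(h_t(J_t))$, where its value is at most $\lambda(J_t)$ by Lemma \ref{lem_comp}. A labeling $z$ attains this bound exactly when $z\circ h_t\in\Opt(J_t)$. This proves (1).

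For (2), take a point of $P_{K,K}(\Phi)$. Keep its distributions on sets, and give each term of $h_t(J_t)$ the corresponding marginal of the distribution of the $t$-th constraint. That distribution is concentrated on maps $\sigma$ with $\sigma\circ h_t\in\Opt(J_t)$. So we obtain a point of $P_{K,K}(I(\Phi))$ in which the terms of $h_t(J_t)$ contribute $\lambda(J_t)$ in total. Thus $\beta(\Phi)\le\lambda_{K,K}(I(\Phi))\le\lambda(I(\Phi))\le\beta(\Phi)$.
\end{proof}

\section{Integer recognition}

We can now prove the main result.

\begin{Theorem}\label{thm_main}
Let $\Gamma$ be any family of blocks of bounded arity on a finite set of labels, and let $1\le k\le\ell$.
\begin{enumerate}
\item If $\C_{k,\ell}(\Gamma)$ contains a Siggers operation, then $\IR_{k,\ell}(\Gamma)$ is polynomially solvable. An optimal integral vertex, when one exists, can be found in polynomial time.
\item Otherwise $\IR_{k,\ell}(\Gamma)$ is NP-complete, already for instances with unit weights over some finite subfamily of $\Gamma$.
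\end{enumerate}
\end{Theorem}

\begin{proof}
(1) By Lemma \ref{lem_key}, a Siggers operation preserves the finite set $\Rel(\Gamma)$. Given $I$, answer ``no'' if $P(I)$ is empty. Otherwise compute $\Phi_I$, which is an instance of $\CSP(\Rel(\Gamma))$, and solve it by Theorem \ref{thm_BZ}. The answer is correct by Lemma \ref{lem_face}.

(2) The problem is in NP, since the value of a labeling can be compared with $\lambda(I)$. There are finitely many Siggers operations on $D$. For each of them choose a tight instance $J$ with unit weights such that the operation does not preserve $\Opt(J)$. Let $\Delta$ be the set of these relations. By Theorem \ref{thm_BZ}, $\CSP(\Delta)$ is NP-complete and no WNU operation preserves $\Delta$. Theorem \ref{thm_TZ} then gives an unsatisfiable instance $\Phi_0$ with $P_{\ell,\ell}(\Phi_0)\ne\emptyset$. By Lemma \ref{lem_glue}, the fixed instance $I(\Phi_0)$ has a nonempty polytope and is not tight.

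Given an instance $\Phi$ of $\CSP(\Delta)$, compute $\lambda(I(\Phi))$ and apply Lemma \ref{lem_glue}(1). If $\lambda(I(\Phi))<\beta(\Phi)$, then $\Phi$ is unsatisfiable, and we output $I(\Phi_0)$. Otherwise $\lambda(I(\Phi))=\beta(\Phi)$, and we output $I(\Phi)$, which is tight if and only if $\Phi$ is satisfiable. This is a polynomial many-one reduction. It uses only unit weights and the blocks of finitely many fixed instances.
\end{proof}

An instance over a family of relations is tight exactly when it is satisfiable. So Theorem \ref{thm_main} contains the dichotomy of Bulatov and Zhuk, and some result of that strength is needed in its proof.

The definition of $\C(\Gamma)$ refers to infinitely many instances. We now replace it by a finite test, adapting the duality argument of \cite[Lemma 2.9]{TZ} from labelings to fractional points.

Let $\Gamma$ be finite. Let $E_0$ be the set of all pairs $e=(c,v)$, where $c\in\Gamma$ and $v$ is a tuple of elements of $D^4$ such that $c(\pi_t(v))$ is finite for $t=1,\dots,4$. For $E\subseteq E_0$, let $P(E)$ be the polytope of the instance with variable set $D^4$ and terms $E$. It does not depend on the weights. For $e=(c,v)\in E$ and $y\in P(E)$ put
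$$\varphi_e(y)=\sum_{\sigma:\,y_e(\sigma)>0}y_e(\sigma)\,c(\sigma(v))-\frac14\sum_{t=1}^4c(\pi_t(v)),$$
and let
$$Q(E)=\{y\in P(E):\ \varphi_e(y)\ge0\text{ for all }e\in E\}.$$
The functions $\varphi_e$ are affine, and they all vanish at the average of the four projections. Start with $E=E_0$. As long as some $e\in E$ and $y\in Q(E)$ satisfy $\varphi_e(y)>0$, delete $e$ from $E$. Let $E_*$ be the final set.

\begin{Theorem}\label{thm_test}
Let $\Gamma$ be finite. An operation $g:D^4\to D$ belongs to $\C(\Gamma)$ if and only if for every cell $\alpha$ of the instance $E_*$ there is a point $y\in Q(E_*)$ with $y_\alpha(g|_{S_\alpha})>0$.

Consequently, for a fixed level, testing whether $\Gamma$ falls under case (1) of Theorem \ref{thm_main} is in NP. It takes polynomial time if $D$ is also fixed.
\end{Theorem}

\begin{proof}
Call an instance $J$ on the variable set $D^4$ \emph{balanced} if $\pi_1,\dots,\pi_4\in\Opt(J)$. For any family, finite or not,
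\begin{equation}\label{eq_bal}
g\in\C(\Gamma)\iff g\in\Opt(J)\text{ for every balanced instance $J$ over }\Gamma.
\end{equation}
The forward implication holds because $g=g(\pi_1,\dots,\pi_4)$. For the converse, let $z_1,\dots,z_4\in\Opt(I)$ and put $h=(z_1,\dots,z_4):V\to D^4$. Each projection has value $\lambda(I)$ in $h(I)$. By Lemma \ref{lem_comp}, $h(I)$ is balanced and $\lambda(h(I))=\lambda(I)$. So $g\in\Opt(h(I))$ implies $g(z_1,\dots,z_4)=g\circ h\in\Opt(I)$.

Let $J$ be balanced. Its terms, with weights ignored, lie in $E_0$. If they lie in $E$, then every $y\in P(E)$ defines a point of $P(J)$, and
$$\sum_{e\text{ in }J}w_e\varphi_e(y)=f_J(y)-\lambda(J)\le0.$$
For $y\in Q(E)$ all summands are nonnegative, so they are zero. Hence no term of $J$ is ever deleted, and every point of $Q(E_*)$ defines an optimal point of $P(J)$. If $g$ satisfies the condition of the theorem, it therefore satisfies $\Phi_J$. Lemma \ref{lem_face} and \eqref{eq_bal} give $g\in\C(\Gamma)$.

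Conversely, let $g\in\C(\Gamma)$. Put $\varphi=(\varphi_e)_{e\in E_*}$ and $Y=\varphi(P(E_*))$. By the stopping rule, the rational polytope $Y$ meets the nonnegative orthant exactly in $0$. Separating the polyhedral cone generated by $Y$ from the standard simplex gives a rational vector $w$ with positive entries such that $\langle w,u\rangle\le0$ on $Y$. Let $G$ be the face of $Y$ that has $0$ in its relative interior. Then $w$ vanishes on $G$. Choose a rational linear function that is nonpositive on $Y$ and vanishes there exactly on $G$, and add a small positive multiple of it to $w$. Now $w$ is still positive, and its set of maximizers in $Y$ is $G$.

Give the terms $E_*$ the weights $w$. The optimal points of this instance are the points $y$ with $\varphi(y)\in G$. The average of the projections is optimal, hence so is each projection, and the instance is balanced. By \eqref{eq_bal}, $g\in P(E_*)$ and $\varphi(g)\in G$. Since $0$ is in the relative interior of $G$, there are $y'\in P(E_*)$ and $0<\varepsilon<1$ with
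$$\varepsilon\varphi(g)+(1-\varepsilon)\varphi(y')=0.$$
The point $y=\varepsilon g+(1-\varepsilon)y'$ lies in $Q(E_*)$ and serves for all cells.

A block of arity $r$ has a table of size $|D|^r$ and contributes at most $|D|^{4r}$ terms to $E_0$. So $E_*$, and the coordinates that can be positive on $Q(E_*)$, are found by polynomially many linear programs of polynomial size. It remains to guess a Siggers operation, or to try all of them if $D$ is fixed.
\end{proof}

\begin{Corollary}\label{cor_levels}
If $\Gamma$ falls under the NP-complete case of Theorem \ref{thm_main} at some level, then it does so at every higher level. All levels with $k\ge|D|^4$ give the same case.
\end{Corollary}

\begin{proof}
Tight instances remain tight at higher levels, so $\C_{k,\ell}(\Gamma)$ can only shrink. Let $k\ge|D|^4$. For an instance on $D^4$, all distributions in a point are marginals of the distribution on the cell $D^4$, so the polytope is integral. Hence the right side of \eqref{eq_bal} does not depend on the level.
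\end{proof}

The bound $|D|^4$ cannot be replaced by a constant.

\begin{Proposition}\label{prop_levels}
For every level $(k,\ell)$ there is a family $\Gamma$ of three blocks such that $\IR_{k,\ell}(\Gamma)$ is polynomially solvable, while $\IR_{K,K}(\Gamma)$ is NP-complete for some $K>\ell$.
\end{Proposition}

\begin{proof}
Put $K_0=\max\{\ell,3\}$. By Theorem \ref{thm_TZ} there is an unsatisfiable system $\Psi$ of equations \eqref{eq_lin} with a point $\psi\in P_{K_0,K_0}(\Psi)$. Let $H$ be its set of variables and $K=|H|$. Unsatisfiability forces $K>K_0$. Take $D=\F_2\sqcup H$. For $\delta=0,1$, let $c_\delta$ equal $1$ on $L_\delta$ and $0$ on the triples from $H$ that form an equation of $\Psi$ with right side $\delta$. Let $c_2$ equal $1$ on $\F_2^2$ and $0$ on the pairs of distinct elements of $H$. All other entries are $-\infty$.

Let $x\in P_{k,\ell}(I)$. For each cell $\alpha$, draw $\sigma$ from $x_\alpha$. It uses a set $S\subseteq H$ of at most $K_0$ labels from $H$. If $S\ne\emptyset$, replace these labels by elements of $\F_2$ drawn from $\psi_S$. As in Lemma \ref{lem_comp}, the new distributions satisfy \eqref{eq_marg}, and now every block takes the value $1$ with probability one. So $\lambda_{k,\ell}(I)$ is the total weight whenever the polytope is nonempty. It follows that $I$ is tight if and only if the linear system over $\F_2$ given by its ternary terms is solvable.

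Now let $G$ be a connected graph. Form an instance whose variables are the elements of $H$ and the vertices of $G$. Put the blocks $c_0,c_1$ on the equations of $\Psi$. Put $c_2$ on all pairs of distinct variables of $H$, on the edges of $G$, and on one pair joining $G$ to $H$. In a point of level $(K,K)$, the distribution $x_H$ is concentrated on labelings that have finite value on the terms inside $H$. Because of $c_2$, such a labeling takes either all or none of its labels from $\F_2$. The first is impossible, since $\Psi$ is unsatisfiable. By connectivity, no variable has a label from $\F_2$ with positive probability. Thus the objective is zero on the polytope, and the instance is tight exactly when it has a labeling of finite value. The identity labeling is available on $H$, so this happens if and only if $G$ is $K$-colorable. That problem is NP-complete, as $K\ge3$.
\end{proof}

\section{Cutting off fractional faces}

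Theorems \ref{thm_BU} and \ref{thm_Nik} were both proved by comparing the maximum with the maximum over a stronger relaxation. We determine the scope of this method within the hierarchy. Say that a higher level $(k',\ell')$ \emph{cuts off the fractional faces} of level $(k,\ell)$ for $\Gamma$ if every instance $I$ over $\Gamma$ with
$$\lambda_{k',\ell'}(I)=\lambda_{k,\ell}(I)>-\infty$$
is tight at level $(k,\ell)$. Tight instances always satisfy this equality, so in that case two linear programs solve $\IR_{k,\ell}(\Gamma)$.

\begin{Theorem}\label{thm_cut}
For every family $\Gamma$ and level $(k,\ell)$ the following are equivalent:
\begin{enumerate}
\item some higher level cuts off the fractional faces;
\item the level $(\max\{k,2\},\max\{\ell,3\})$ cuts off the fractional faces;
\item $\C_{k,\ell}(\Gamma)$ contains WNU operations of all arities $q\ge3$.
\end{enumerate}
\end{Theorem}

\begin{proof}
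Clearly (2) implies (1).

Assume (3). Let $x$ be a point of the level in (2) with value $\lambda_{k,\ell}(I)$. Its image in $P_{k,\ell}(I)$ is optimal, so $x_\alpha$ is concentrated on $R_\alpha$ for every cell $\alpha$ of level $(k,\ell)$. These distributions, together with the $x_S$ for $|S|\le3$, form a point of $P_{2,3}(\Phi_I)$. By Lemma \ref{lem_key}, the relations of $\Phi_I$ are preserved by WNU operations of all arities. Theorem \ref{thm_TZ} shows that $\Phi_I$ is satisfiable, so $I$ is tight. This proves (2).

Suppose that (3) fails for an arity $q$. As in the proof of Theorem \ref{thm_main}, there is a finite set $\Delta$ of relations $\Opt(J)$ preserved by no WNU operation of arity $q$. Let $(k',\ell')$ be any higher level and put $K=\ell'$. Theorem \ref{thm_TZ} gives an unsatisfiable instance $\Phi$ over $\Delta$ with $P_{K,K}(\Phi)\ne\emptyset$. By Lemma \ref{lem_glue}, $I(\Phi)$ is not tight, and its maxima at the levels $(k,\ell)$ and $(K,K)$ both equal $\beta(\Phi)$. The maximum at level $(k',\ell')$ lies between them, so (1) fails.
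\end{proof}

A \emph{majority} operation is a ternary operation that returns the repeated argument whenever two arguments coincide. Adding dummy arguments to it gives WNU operations of all arities. The Boolean majority operation preserves all unary and binary Boolean relations, so Theorem \ref{thm_cut} and Lemma \ref{lem_key} contain Theorem \ref{thm_BU}.

At level $(2,3)$ the situation changes. Let $c(a,b)=|a-b|$ on $\{0,1\}$. The instance with this block on the three sides of a triangle is tight, and its optimal labelings form the not-all-equal relation, which is preserved by no WNU operation (see \cite{BKW}). Thus integer recognition over $MET(n)$ is NP-complete, as one can also see directly from NAE-3SAT. Moreover, for every fixed $\ell$ some $MET(n)$ has a face that meets $M_{n,\ell}$ and contains no integral vertex. So the approach considered in \cite{BN,BNSS} fails for every fixed $\ell$, with no complexity assumption.

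\section{Applications to the 3-SAT relaxation polytope}\label{sec_satp}

We return to $SATP_{LP}(m,n)$ and work at level $(1,1)$. Let $D$ be the disjoint union of $A=\{1,2,3\}$ and $B=\{1,2\}$. A rational $3\times2$ matrix is regarded as a block equal to $-\infty$ outside $A\times B$. Let $\Gamma$ be any set of such matrices that contains the zero matrix.

If $P(I)\ne\emptyset$, then no variable occurs in both positions of terms. So, after unused variables are discarded, the variables split into \emph{columns}, labeled from $A$, and \emph{rows}, labeled from $B$. Call $I$ \emph{standard} if it has exactly one term, of weight $1$, for each pair of a column and a row. Up to redundant coordinates, the polytope of a standard instance is $SATP_{LP}(m,n)$. The support of a variable is the projection of the support of any term containing it, so only the terms need to be checked in Lemma \ref{lem_face}.

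The instances in Theorem \ref{thm_main} may have several terms on one pair of variables, and the sum of their blocks need not lie in $\Gamma$. We remove such terms by means of point-line incidence graphs and the usual expander mixing estimate.

\begin{Lemma}\label{lem_standard}
Let $I$ be an instance over $\Gamma$ with unit weights, at least one term, and $P(I)\ne\emptyset$. In polynomial time one can construct a standard instance $I'$ over $\Gamma$ that is tight if and only if $I$ is. Every support of a term of $I$ is the support of a term of $I'$.
\end{Lemma}

\begin{proof}
Let $p$ be the least prime that is at least $7$ and at least the number of terms. Number the terms by distinct elements $e\in\F_p$. Replace each variable $v$ by the copies $(v,u)$, $u\in\F_p^2$. For a term $e$ on a column $j$ and a row $i$, put its block on all pairs $(j,u),(i,u')$ with
$$u_1u_1'+u_2+u_2'=e.$$
These pairs form a $p$-regular bipartite graph $G_e$ with $p^3$ edges. No pair receives two blocks. Put the zero block on all remaining pairs.

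A point of $P(I)$ lifts to $P(I')$ by copying its distributions and using product distributions on the remaining pairs. Conversely, since $G_e$ is regular, averaging over the copies of each variable and each term maps $P(I')$ to $P(I)$. The first map multiplies the objective by $p^3$ and the second divides it by $p^3$. So both preserve optimality, and every copy of $e$ has support $R_e$. Integral points lift to integral points, so $I'$ is tight if $I$ is.

Now take a labeling in $\Opt(I')$, and give each variable of $I$ a most frequent label among its copies. Fix a term $e$. Let $X$ and $Y$ be the sets of copies of its column and its row that carry the chosen labels. Then $|X||Y|\ge p^4/6>p^3$. Let $M$ be the biadjacency matrix of $G_e$. Counting common neighbors gives
$$MM^{T}=p\,\mathrm{Id}+\mathbf{1}\mathbf{1}^T-N,$$
where $N_{u,\tilde u}$ is $1$ if $u_1=\tilde u_1$ and $0$ otherwise. The matrix $N$ is positive semidefinite, so $\|M^Ty\|\le\sqrt p\,\|y\|$ for $y\perp\mathbf 1$. Split the indicator vector of $X$ into a constant vector and a vector orthogonal to $\mathbf 1$. This shows that the number of edges between $X$ and $Y$ is at least
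$$\frac{|X||Y|}{p}-\sqrt{p\,|X||Y|}>0.$$
Hence the chosen pair of labels lies in $R_e$ for every $e$, and $I$ is tight by Lemma \ref{lem_face}.
\end{proof}

For $s\in B$, let $\bar s$ be the other element of $B$. Let $A=\{a,b,a'\}$. We call the label $b$ \emph{critical} for $\Gamma$ if the support $R$ of some term of some standard instance over $\Gamma$ satisfies
\begin{equation}\label{eq_crit}
(a,s),\ (a',s),\ (b,\bar s)\in R,\qquad(b,s)\notin R
\end{equation}
for some $s\in B$. Removing weights does not change the supports, so by Lemma \ref{lem_standard} the word ``standard'' may be omitted here.

\begin{Theorem}\label{thm_satp}
Integer recognition over $SATP_{LP}(m,n)$, for objective vectors with all blocks in $\Gamma$, is NP-complete unless one of the following holds:
\begin{enumerate}
\item every such objective attains its maximum at an integral vertex;
\item some label in $A$ is not critical for $\Gamma$.
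\end{enumerate}
In both cases an instance is tight if and only if $\lambda_{2,3}(I)=\lambda_{1,1}(I)$, so the problem is polynomially solvable.
\end{Theorem}

\begin{proof}
In case (1) the last statement is immediate. Suppose that $b$ is not critical. Order $D$ linearly so that $b$ lies between $a$ and $a'$, and consider the median of three labels. It is a majority operation and preserves all unary relations. Take three pairs from the support $R$ of a term. If two of them have the same label from $A$, then the coordinatewise median is one of these two pairs, because $|B|=2$. Otherwise the median is either the given pair with label $b$, or the given pairs are $(a,s),(a',s),(b,\bar s)$ and the median is $(b,s)$. The latter lies in $R$, since $b$ is not critical. By Lemma \ref{lem_key} the median belongs to $\C(\Gamma)$, and Theorem \ref{thm_cut} applies.

If $\C(\Gamma)$ contains no Siggers operation, the problem is NP-complete by Theorem \ref{thm_main} and Lemma \ref{lem_standard}. So we assume that it contains one and derive (1) or (2).

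Consider the pairs $(g_A,g_B)$ of operations of equal arity on $A$ and on $B$ that together preserve the supports of all terms. They are closed under composition, so their second components form a clone on $B$. By Lemma \ref{lem_key}, the Siggers operation gives such a pair: restrict it to $A^4$ and $B^4$, and replace the values outside $A$, respectively $B$, by a fixed element of that set. The Siggers identity is retained, and it fails for projections and their negations. By Post's classification \cite{Post} (see also \cite{BKW}), the clone contains a unary constant, $\min$, $\max$, the majority operation, or the minority operation $y_1+y_2+y_3\pmod2$. Let $(g_A,g_B)$ be a corresponding pair. For a standard instance, write $R_{i,j}$ for the support of the term in row $i$ and column $j$.

\emph{Constant.} Let $g_B\equiv s$. For each column $j$ choose a label $a_j$ from its support. For every $i$, some pair with first entry $a_j$ lies in $R_{i,j}$, so $(g_A(a_j),s)\in R_{i,j}$. By Lemma \ref{lem_face}, (1) holds.

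\emph{Minimum or maximum.} By symmetry and composition we may assume that $g_B$ is the minimum of $m$ arguments. Let $s_i$ be the least label in the support of row $i$. Fix a column $j$, and for $t=1,\dots,m$ choose $a_t$ with $(a_t,s_t)\in R_{t,j}$. For each $i$ choose $s_{i,t}$ with $(a_t,s_{i,t})\in R_{i,j}$, taking $s_{i,i}=s_i$. Then $\min_t s_{i,t}=s_i$, so $(g_A(a_1,\dots,a_m),s_i)\in R_{i,j}$ for all $i$. Thus the labels $s_i$ extend to every column, and (1) holds.

\emph{Majority or minority.} Suppose that every $b\in A$ is critical, with witnesses $R^b$ and $s_b$ in \eqref{eq_crit}. Put
$$Z_a=\{y\in B^3:\ (a,y_b)\in R^b\text{ for }b=1,2,3\},\qquad Z=Z_1\cup Z_2\cup Z_3.$$
Each $Z_a$ is a product set, and $g_B$ preserves $Z$. In coordinate $b$, rename $s_b$ as $0$ and $\bar s_b$ as $1$. This affects neither the majority nor the minority operation. By \eqref{eq_crit}, $Z$ contains $100$, $010$ and $001$, but not $000$. So $g_B$ is not the majority operation. If it is the minority operation, then $Z$ is an affine subspace of $\F_2^3$, and hence $Z=\{100,010,001,111\}$. No two of these points differ in exactly one coordinate, so each $Z_a$ has at most one point, a contradiction. Therefore (2) holds.
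\end{proof}

The proof also shows that (1) or (2) holds exactly when $\C(\Gamma)$ contains a Siggers operation. Indeed, in either case $\C(\Gamma)$ contains WNU operations (for (1), by Lemma \ref{lem_standard} and Theorem \ref{thm_cut}), and Theorem \ref{thm_BZ} applies to $\Rel(\Gamma)$. So for finite $\Gamma$ the alternative can be decided in polynomial time by Theorem \ref{thm_test}.

We next give explicit conditions that exclude \eqref{eq_crit}. They may be chosen separately in each column. For an objective vector $c$ put $d^a_{i,j}=c^{a,1}_{i,j}-c^{a,2}_{i,j}$.

\begin{Corollary}\label{cor_explicit}
Suppose that for every column $j$ the labels can be named $a,b,a'$ so that either
\begin{equation}\label{eq_median}
(d^b_{i,j}-d^a_{i,j})(d^b_{i,j}-d^{a'}_{i,j})\le0\quad\text{for all }i,
\end{equation}
or, for some $0<\theta_j<1$,
\begin{equation}\label{eq_concave}
\theta_j\,(c^{a,s}_{i,j}-c^{b,s}_{i,j})+(1-\theta_j)(c^{a',s'}_{i,j}-c^{b,s'}_{i,j})\le0\quad\text{for all }i,s,s'.
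\end{equation}
Then the maximum over $SATP_{LP}(m,n)$ is attained at an integral vertex if and only if $\lambda_{2,3}=\lambda_{1,1}$. In particular, integer recognition is polynomially solvable for these objective vectors.
\end{Corollary}

\begin{proof}
Renaming the labels of a column is a symmetry at both levels, so assume that $b=2$ in every column. It suffices to show that no $R_{i,j}$ satisfies \eqref{eq_crit}. Then the median preserves all relations of $\Phi_I$, and the proof of (3)$\Rightarrow$(2) in Theorem \ref{thm_cut} applies to $I$. Suppose that $R_{i,j}$ satisfies \eqref{eq_crit}, and let $x$ be the point from Lemma \ref{lem_face}.

In case \eqref{eq_median} we use the exchange step from \cite{Nikolaev}. In block $i,j$, move a small mass $\varepsilon$ from $(a,s)$ to $(a,\bar s)$ and from $(b,\bar s)$ to $(b,s)$. The marginals do not change. Since $(b,s)\notin R_{i,j}$, the objective must strictly decrease. The same holds with $a'$ in place of $a$. So $d^b_{i,j}$ is strictly below both other differences if $s=1$, and strictly above both if $s=2$. This contradicts \eqref{eq_median}.

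In case \eqref{eq_concave}, the labels $a$ and $a'$ have positive probability in column $j$. In each block $t,j$ choose positive entries $(a,s_t)$ and $(a',s'_t)$, taking $s_i=s'_i=s$. Move mass $\theta_j\varepsilon$ from $(a,s_t)$ to $(b,s_t)$, and mass $(1-\theta_j)\varepsilon$ from $(a',s'_t)$ to $(b,s'_t)$. The marginals of the rows do not change, and the marginal of column $j$ changes equally in all its blocks. The new point is feasible, and it is optimal by \eqref{eq_concave}. So $(b,s)\in R_{i,j}$, a contradiction.
\end{proof}

Condition \eqref{eq_Nik} says that $d^a_{i,j}=d^b_{i,j}$, so Theorem \ref{thm_Nik} is a boundary case of \eqref{eq_median}. Its objective vectors form a finite union of subspaces of codimension $mn$, while each of \eqref{eq_median} and \eqref{eq_concave} defines a set with nonempty interior. Note also that any block satisfies \eqref{eq_concave} once a large constant is added to its row $b$. Hence the complexity is not determined by the differences $d^a_{i,j}$ alone.

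Finally, the last statement of Theorem \ref{thm_satp} does not extend to larger blocks.

\begin{Proposition}
There is a family of $4\times2$ zero-one matrices for which integer recognition at level $(1,1)$ is polynomially solvable, but no higher level cuts off the fractional faces.
\end{Proposition}

\begin{proof}
Take $A=\F_2^2$ and $B=\F_2$. For each nonconstant affine function $\gamma:A\to B$, take the matrix equal to $1$ on the pairs $(a,\gamma(a))$ and to $0$ elsewhere. The uniform distribution on these pairs has uniform marginals. So $\lambda(I)$ is the total weight whenever $P(I)\ne\emptyset$, and tightness amounts to the solvability of a linear system over $\F_2$.

Consider one column and three rows, with the functions $a_1$, $a_2$ and $a_1+a_2+\delta$. This instance is tight, and its optimal labelings project onto the relation $L_\delta$ on the rows. Hence $\C(\Gamma)$ contains no WNU operation of arity $4$, and Theorem \ref{thm_cut} applies.
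\end{proof}

\section{Conclusions}

The sufficient condition \eqref{eq_Nik} for $SATP_{LP}(m,n)$ has been replaced by a complete classification. For every family of blocks of bounded arity and every fixed Sherali--Adams level, integer recognition is polynomially solvable if one Siggers operation preserves the optimal labelings of all tight instances, and it is NP-complete otherwise. For finite families the criterion is decidable. Strengthening the relaxation can move a family only from the polynomial side to the NP-complete side.

Comparison with a higher level solves the problem exactly when WNU operations of all arities are available. This covers the whole polynomial side for $3\times2$ blocks, but not for $4\times2$ blocks.

The argument uses the fact that an optimal face is described by relations of bounded arity. It does not cover blocks of unbounded arity or semidefinite relaxations, and we leave the classification open in those settings.

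\end{document}
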